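# A short proof of the corrected limit theorem for subsampled Cox models with length-biased right-censored data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Ba, Shi and Ouyang (2026) state a central limit theorem for a weighted subsample estimator in the Cox model with length-biased right-censored data. The theorem is false as printed, because its covariance omits the sampling error of the risk sets. This paper corrects the covariance and proves the theorem under the same four assumptions, with no restriction on the relative sizes of the sample and the subsample. The proof uses one algebraic identity, second moments and concavity. It needs no empirical process theory, no uniform convergence and no separate consistency argument. Corrected optimal probabilities and the two-step limit theorem follow at once. An exact formula for the error in the printed covariance is also given.

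**Keywords:** Cox model; length-biased sampling; subsampling; score residual; asymptotic normality.

## 1. Introduction

The proportional hazards model of Cox (1972) is fitted by comparing each failing subject with the subjects still at risk. In a prevalent cohort these risk sets are distorted, since long lifetimes are over-represented. Wang (1996) removed the distortion by weighting the risk sets, and Qin and Shen (2010) gave weighted estimating equations that allow right censoring.

For a very large cohort, one may solve the estimating equation on a weighted random subsample. Wang, Zhu and Ma (2018) chose the sampling probabilities for logistic regression by minimizing an asymptotic variance. Qiao et al. (2023) and Zhang et al. (2024) treated the Cox model with ordinary right censoring. The latter work uses empirical processes and a vanishing sampling fraction. Feng et al. (2026) took up the length-biased case. Their main result, Theorem 1, asserts asymptotic normality of the subsample estimator. Their argument passes through Donsker classes, uniform convergence in time and parameter, and a consistency theorem for Z-estimators.

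That theorem cannot be proved as printed: Section 3 gives counterexamples. Subsampling perturbs both the failures and the risk sets, and the printed covariance accounts only for the failures. I prove the theorem with the missing term restored and no added assumption. I also show that the printed covariance is correct for a different estimator, which keeps the full-data risk sets.

The proof treats each risk-set average separately, through an identity in which no random denominator appears. This removes the need for uniform convergence. It also accommodates the length-bias weights, which are unbounded and need not be square integrable. The only limit theorems used are the law of large numbers and Lindeberg's central limit theorem.

The ingredients have earlier sources. The corrected covariance is built from the score residual of Lin and Wei (1989), used for survey samples by Binder (1992) and Lin (2000) and for subsampling by Zhang et al. (2024). The ratio identity is a leave-one-out form of a device from self-normalized importance sampling; see Agapiou et al. (2017, Theorem 2.1). The projection of a double sum is due to Hoeffding (1948). Zhuang, Zhao and Li (2026) also apply U-statistics to a weighted Cox score, together with Glivenko–Cantelli arguments. The use of concavity follows Andersen and Gill (1982) and Hjort and Pollard (2011).

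Section 2 gives the model and the corrected theorems. Section 3 compares the two covariances, and Section 4 concludes. The proofs are in the Appendix.

## 2. Data and models

### 2.1. Length-biased right-censored data

Given a covariate value $x\in\mathbb R^p$, the population lifetime has hazard $\lambda(t|x)=\lambda_0(t)e^{\beta_0^\top x}$, density $f(t|x)$, survival function $\bar F(t|x)$ and finite mean $\mu(x)$. For a sampled subject with $X=x$, the entry time $A$ and lifetime $T$ have density $f(t|x)/\mu(x)$ on $0<a<t$.

The residual censoring time $C\in[0,\infty]$ is independent of $(A,T,X)$ and has survival function $S_c$, with $S_c(0)>0$. The data are $n$ independent copies of $(A,Y,\delta,X)$, where $Y=\min(T,A+C)$ and $\delta=I(T\le A+C)$. Put $w(t)=\int_0^tS_c(y)\,dy$. Integrating out $A$ and $C$ gives

$$P(\delta=1,\ Y\in dt\mid X)=\frac{w(t)f(t|X)}{\mu(X)}\,dt. \tag{1}$$

Write $W_i=1/w(Y_i)$, $N_i(t)=\delta_iI(Y_i\le t)$, $R_i(t)=\delta_iI(Y_i\ge t)$ and $\bar N=n^{-1}\sum_iN_i$. With $x^{\otimes0}=1$, $x^{\otimes1}=x$ and $x^{\otimes2}=xx^\top$, let

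$$S^{(l)}(t,\beta)=\frac1n\sum_{i=1}^nR_i(t)W_iX_i^{\otimes l}e^{\beta^\top X_i},\qquad \bar X=\frac{S^{(1)}}{S^{(0)}}.$$

Feng et al. include a factor $w(t)$ in $S^{(l)}$, which cancels from every ratio. The full-data estimator $\hat\beta_{\rm full}$ is the zero of

$$U(\beta)=\frac1n\sum_{i=1}^n\int_0^\tau\{X_i-\bar X(t,\beta)\}\,dN_i(t).$$

The negative derivative of $U$ is

$$\Psi(\beta)=\int_0^\tau\left\{\frac{S^{(2)}(t,\beta)}{S^{(0)}(t,\beta)}-\bar X(t,\beta)^{\otimes2}\right\}d\bar N(t).$$

### 2.2. Asymptotic properties and subsampling

Let $\mathcal F_n$ be the $\sigma$-field generated by the data and any pilot sample. Draw $r$ observations with replacement, using $\mathcal F_n$-measurable probabilities $\pi_1,\dots,\pi_n$, and mark the drawn quantities with a star. The subsample estimator $\hat\beta_{\rm sub}$ is the zero of

$$U^*(\beta)=\frac1r\sum_{k=1}^r\frac1{n\pi_k^*}\int_0^\tau\{X_k^*-\bar X^*(t,\beta)\}\,dN_k^*(t), \tag{2}$$

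where

$$\bar X^*(t,\beta)=\frac{\sum_kR_k^*(t)W_k^*X_k^*e^{\beta^\top X_k^*}/\pi_k^*}{\sum_kR_k^*(t)W_k^*e^{\beta^\top X_k^*}/\pi_k^*},\qquad W_k^*=\frac1{w(Y_k^*)}.$$

Feng et al. write $S_c^*$ inside $W_k^*$ without defining it. Their proofs treat it as $S_c$, and I do the same. The following assumptions are theirs.

**Assumption 1.** $\int_0^\tau\lambda_0(t)\,dt<\infty$ and $P(T\ge\tau)>0$.

**Assumption 2.** $\beta_0$ lies in the interior of a compact set $\Theta$, and $\Psi(\beta)$ has a positive definite limit in probability for each $\beta\in\Theta$.

**Assumption 3.** $\|X\|\le M$ for a constant $M$.

**Assumption 4.** $K_n:=\max_i(n\pi_i)^{-1}=O_P(1)$.

Abbreviate $\hat\beta=\hat\beta_{\rm full}$ and $\Psi=\Psi(\hat\beta)$, and define

$$a_i=\int_0^\tau\{X_i-\bar X(t,\hat\beta)\}\,dN_i(t),$$

$$\eta_i=a_i-\int_0^\tau\{X_i-\bar X(t,\hat\beta)\}\frac{R_i(t)W_ie^{\hat\beta^\top X_i}}{S^{(0)}(t,\hat\beta)}\,d\bar N(t),$$

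$$\Gamma=\frac1{n^2}\sum_{i=1}^n\frac{a_i^{\otimes2}}{\pi_i},\qquad \Omega=\frac1{n^2}\sum_{i=1}^n\frac{\eta_i^{\otimes2}}{\pi_i}.$$

The covariance printed by Feng et al. is $\Psi^{-1}\Gamma\Psi^{-1}$. The correction replaces $\Gamma$ by $\Omega$.

These matrices are random and depend on $n$. Accordingly, $\xi\xrightarrow{d}N(0,\Sigma)$ means that the bounded Lipschitz distance between $N(0,\Sigma)$ and the law of $\xi$ given $\mathcal F_n$ tends to zero in probability. When $\Sigma$ has a constant limit, this implies ordinary convergence in distribution.

**Theorem 1.** *Let Assumptions 1–4 hold, and let $r,n\to\infty$ at any relative rate. With probability tending to one, $U$ and $U^*$ have unique zeros. They satisfy $\hat\beta_{\rm full}-\beta_0=O_P(n^{-1/2})$ and*

$$\hat\beta_{\rm sub}-\hat\beta_{\rm full}=\Psi^{-1}\frac1r\sum_{k=1}^r\frac{\eta_k^*}{n\pi_k^*}+O_P(r^{-1}), \tag{3}$$

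$$\sqrt r\,(\hat\beta_{\rm sub}-\hat\beta_{\rm full})\xrightarrow{d}N(0,\Sigma),\qquad \Sigma=\Psi^{-1}\Omega\Psi^{-1}. \tag{4}$$

*If $\bar X^*$ in (2) is replaced by the full-data average $\bar X$, the same conclusions hold with $a_i$ and $\Gamma$ in place of $\eta_i$ and $\Omega$.*

**Remark 1.** The proof in Feng et al. replaces $\bar X^*$ by $\bar X$ in $\sqrt r\,U^*(\hat\beta)$ on the ground that their difference tends to zero. The difference is of order $r^{-1/2}$, so it survives multiplication by $\sqrt r$. Its contribution is the second term of $\eta_i$.

The next two statements correct Theorems 2–4 and Corollary 1 of Feng et al.

**Theorem 2.** *With the convention $0/0=0$, the trace of $\Sigma$ is minimized by $\pi_i\propto\|\Psi^{-1}\eta_i\|$, and the trace of $\Omega$ is minimized by $\pi_i\propto\|\eta_i\|$.*

**Corollary 1.** *Let $\pi_i^{\rm app}$ be any probabilities computed from the data and a pilot sample. Fix $\gamma\in(0,1)$ and put $\pi_i=(1-\gamma)\pi_i^{\rm app}+\gamma/n$. Under Assumptions 1–3, the conclusions of Theorem 1 hold. If $r=o(n)$, then (4) also holds with the centring $\beta_0$ in place of $\hat\beta_{\rm full}$.*

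## 3. Comparison of the two covariances

For a correctly specified Cox model with ordinary right censoring and uniform sampling, a martingale identity gives $\Gamma$ and $\Omega$ the same limit. Under length bias this fails. Let $\Psi_0$ and $m(t)$ be the limits of $\Psi(\beta_0)$ and $\bar X(t,\beta_0)$, and put

$$H(t|x)=\int_0^{t\wedge\tau}\{x-m(y)\}\,w(y)\lambda(y|x)\,dy.$$

**Theorem 3.** *Let Assumptions 1–3 hold.*

*(a) For $\pi_i=1/n$, both $\Psi$ and $\Gamma$ converge in probability to $\Psi_0$. The matrix $\Omega$ converges in probability to a positive definite matrix $\Omega_0$, and*

$$\Psi_0-\Omega_0=E\int_0^\infty H(t|X)^{\otimes2}\,\frac{\bar F(t|X)\,S_c(t)}{\mu(X)\,w(t)^2}\,dt. \tag{5}$$

*If $P(C\ge\tau)>0$, this difference is positive definite, so Theorem 1 of Feng et al. fails.*

*(b) For any probabilities satisfying Assumption 4, $\Sigma^{-1}=O_P(1)$. Hence $\sqrt r\,\Sigma^{-1/2}(\hat\beta_{\rm sub}-\hat\beta_{\rm full})\xrightarrow{d}N(0,I)$.*

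**Example.** Let $X=\pm1$ with equal probabilities, $\beta_0=0$ and $\lambda_0=1$, with no censoring. Then $w(t)=t$, and $Y$ has density $te^{-t}$ independently of $X$. Assumptions 1–3 hold, with $\Psi(\beta)\to P(Y\le\tau)/\cosh^2\beta$. Here $m=0$ and $H(t|x)=x(t\wedge\tau)^2/2$, so

$$\Psi_0=1-(1+\tau)e^{-\tau},\qquad \Psi_0-\Omega_0=\frac14\int_0^\infty(t\wedge\tau)^4\,t^{-2}e^{-t}\,dt>0.$$

As $\tau$ increases, these quantities tend to $1$ and $1/2$. For large $\tau$, the printed variance is therefore about twice the true one. A Kaplan–Meier estimate of $S_c$ equals one here, so the counterexample also applies if $S_c^*$ is read as such an estimate.

**Remark 2.** With nonuniform probabilities, the printed variance can be too small. In the example, take the mixture $\pi_i=(1-\gamma)|a_i|/\sum_j|a_j|+\gamma/n$ of Feng et al. Then $\Gamma\le4/(1-\gamma)$. Subjects with $Y_i>\tau$ have $a_i=0$, so by (A7) below,

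$$\Omega\ge\frac1{\gamma n}\sum_{i:\,Y_i>\tau}\eta_i^2\ \xrightarrow{P}\ \frac{\tau^4}{4\gamma}\,E\{Y^{-2}I(Y>\tau)\}.$$

This limit is arbitrarily large when $\gamma$ is small.

## 4. Conclusion

Under the assumptions of Feng et al., the subsample estimator is asymptotically normal. Its covariance and its optimal sampling probabilities must be computed from $\eta_i$ rather than $a_i$. One moment bound and one concavity argument prove this, and the same two lemmas handle the full-data estimator. Re-estimating $S_c$ on the subsample would introduce a further source of variation, which is not studied here.

## Appendix A. Proofs

Theorem 1 rests on two lemmas. The first concerns an arbitrary weighted Cox score and assumes no survival model.

Let $Z=(Y,X,\Delta,v)$ consist of a time $Y>0$, a covariate $X$, an event weight $\Delta\ge0$ and a risk weight $v\ge0$. Assume that $\Delta>0$ only if $v>0$ and $Y\le\tau$. Any term with a factor $\Delta=0$ is read as zero. Suppose that $s(t)=E\{vI(Y\ge t)\}$ is finite and positive on $(0,\tau]$. With $Z'$ an independent copy of $Z$, define

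$$q(t,Z)=\frac{vI(Y\ge t)}{s(t)},\qquad m(t)=E\{q(t,Z)X\},\qquad a(Z)=\Delta\{X-m(Y)\},$$

$$h(Z,Z')=\Delta\,q(Y,Z')\{X'-m(Y)\},\qquad g(z)=Eh(Z,z),\qquad \eta=a-g,$$

$$J=E\big[\Delta\,q(Y,Z')\{X'-m(Y)\}^{\otimes2}\big].$$

For independent copies $Z_1,\dots,Z_r$, let

$$\ell_r(u)=\frac1r\sum_{k=1}^r\Delta_k\Big[u^\top X_k-\log\sum_{l=1}^rv_lI(Y_l\ge Y_k)e^{u^\top X_l}\Big]. \tag{A1}$$

**Lemma 1.** *Suppose that, for a constant $L$ and a function $b$,*

$$\|X\|\le L,\quad \Delta\le L,\quad Ea(Z)=0,\quad q(t,\cdot)\le b(t),\quad E\{\Delta b(Y)\}\le L. \tag{A2}$$

*Then $E\eta(Z)=0$ and $\|\eta\|\le4L^2$. Moreover, for a constant $c$ depending only on $L$ and $p$,*

$$E\Big\|\nabla\ell_r(0)-\frac1r\sum_k\eta(Z_k)\Big\|\le\frac cr,\qquad E\big\|\nabla^2\ell_r(0)+J\big\|\le\frac c{\sqrt r}.$$

*Proof.* The constant $c$ may change from line to line. Since $Eq(t,Z)=1$, we have $\|m\|\le L$ and $1\le Eq(t,Z)^2\le b(t)$. It follows that

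$$Eh(z,Z')=0,\qquad \|h(Z,Z')\|\le2L\Delta b(Y),\qquad E\|h(Z,Z')\|^2\le4L^4. \tag{A3}$$

Thus $a$ and $g$ are both centred and bounded by $2L^2$.

*One risk set.* Let $E_k$ denote expectation given $Z_k$, and suppose $\Delta_k>0$. Put $q_l=q(Y_k,Z_l)$ and $\varepsilon=b(Y_k)/r$. Let $\xi_l$ stand for either $X_l$ or $X_l^{\otimes2}$. The risk-set average $\bar\xi=\sum_lq_l\xi_l/\sum_lq_l$ estimates $\theta=E_k(q_l\xi_l)$, where $l\ne k$. Set

$$D_k=\bar\xi-\theta,\qquad G_k=\frac1r\sum_{l\ne k}q_l(\xi_l-\theta),\qquad B_k=1-\frac1r\sum_{l\ne k}q_l.$$

Rearranging $\sum_lq_l(\xi_l-\bar\xi)=0$ gives the identity

$$D_k=G_k+B_kD_k+\frac{q_k}r(\xi_k-\bar\xi). \tag{A4}$$

The last term has norm at most $c\varepsilon$. Independence gives $E_k\|G_k\|^2\le c\varepsilon$ and $E_kB_k^2\le\varepsilon$. Also $\|D_k\|\le c$, because $D_k$ is a difference of two averages of bounded quantities.

Bounding $\|B_kD_k\|$ by $c|B_k|$ in (A4) gives $E_k\|D_k\|^2\le c\min(\varepsilon+\varepsilon^2,1)\le2c\varepsilon$. Applying Cauchy–Schwarz to the same product now gives $E_k\|D_k-G_k\|\le c\varepsilon$. Multiply by $\Delta_k$ and take expectations:

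$$E\big(\Delta_k\|D_k\|^2\big)\le c/r,\qquad E\big(\Delta_k\|D_k-G_k\|\big)\le c/r. \tag{A5}$$

*The Hessian.* The matrix $-\nabla^2\ell_r(0)$ is the average over $k$ of $\Delta_k$ times the weighted covariance of $X$ in the $k$th risk set. By the first bound in (A5), replacing the first and second risk-set moments by their targets $\theta$ costs at most $c/\sqrt r$ in mean. What remains is an average of bounded independent matrices with mean $J$, whose mean deviation from $J$ is at most $c/\sqrt r$.

*The score.* Take $\xi_l=X_l$. Then $\nabla\ell_r(0)=r^{-1}\sum_k\{a(Z_k)-\Delta_kD_k\}$. By (A5), replacing $D_k$ by $G_k$ costs at most $c/r$ in mean. Finally,

$$\frac1r\sum_k\Delta_kG_k=\frac{r-1}{r^2}\sum_lg(Z_l)+\frac1{r^2}\sum_{k\ne l}\{h(Z_k,Z_l)-g(Z_l)\}.$$

The first term is within $c/r$ of $r^{-1}\sum_lg(Z_l)$. Each summand of the second has mean zero given either of its arguments, so summands with different unordered pairs $\{k,l\}$ are orthogonal. By (A3), the second term has mean square at most $c/r^2$. ∎

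The function (A1) is concave. Its third derivatives are, up to sign, averages of $\Delta_k$ times third central moments of the covariates. Under (A2) they are therefore bounded by $8L^4$, and the next lemma applies.

**Lemma 2.** *Let $\ell_r$ be random smooth concave functions on $\mathbb R^p$ whose third derivatives are bounded by a constant. Suppose that*

$$\nabla\ell_r(0)=\bar\zeta+O_P(r^{-1}),\qquad \nabla^2\ell_r(0)=-J+O_P(r^{-1/2}).$$

*Here $J\succeq L^{-1}I$ is nonrandom, and $\bar\zeta$ is the mean of $r$ independent copies of a centred vector $\zeta$ bounded by a constant. Both $J$ and the law of $\zeta$ may vary with $r$. Then, with probability tending to one, $\nabla\ell_r$ has a unique zero $\hat u$, and*

$$\hat u=J^{-1}\bar\zeta+O_P(r^{-1}).$$

*The bounded Lipschitz distance between the law of $\sqrt r\,\hat u$ and $N(0,J^{-1}E\zeta^{\otimes2}J^{-1})$ tends to zero.*

*Proof.* With probability tending to one, $-\nabla^2\ell_r\succeq(2L)^{-1}I$ on the ball $\|u\|\le r^{-1/4}$. On that ball,

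$$u^\top\nabla\ell_r(u)\le\|u\|\,\|\nabla\ell_r(0)\|-\|u\|^2/(2L).$$

Since $\nabla\ell_r(0)=O_P(r^{-1/2})$, the right side is negative on the boundary with probability tending to one. The maximizer $\hat u$ over the ball is then interior, so it is a zero of $\nabla\ell_r$. It is the only zero, because $\ell_r$ is concave everywhere and strictly concave near $\hat u$.

The same inequality gives $\|\hat u\|\le2L\|\nabla\ell_r(0)\|=O_P(r^{-1/2})$. Taylor's formula now yields $0=\bar\zeta-J\hat u+O_P(r^{-1})$. The vectors $J^{-1}\zeta$ are uniformly bounded, so every subsequence has a further subsequence along which their covariance converges. Lindeberg's theorem along that subsequence proves the last claim. ∎

### Proof of Theorem 1

Apply the lemmas first to the population and then to the data.

*The full sample.* Take $\Delta=N(\tau)$ and $v=\delta We^{\beta_0^\top X}$, with sample size $n$. Then $\nabla\ell_n(u)=U(\beta_0+u)$. By Assumptions 1 and 3, $\mu(X)\ge\tau\bar F(\tau|X)$ is bounded away from zero. Hence (1) gives

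$$E(\delta W)=E\{1/\mu(X)\}<\infty,\qquad E\{R(\tau)W\}=E\{\bar F(\tau|X)/\mu(X)\}>0.$$

It also gives $E\{vI(Y\ge t)\mid X\}=e^{\beta_0^\top X}\bar F(t|X)/\mu(X)$, and so

$$E\{dN(t)\mid X\}=w(t)\lambda_0(t)\,E\{vI(Y\ge t)\mid X\}\,dt. \tag{A6}$$

By (A6) and the definition of $m$, we have $Ea(Z)=0$. Since $w$ is nondecreasing, we may take $b(t)=e^{M\|\beta_0\|}/\{w(t)s(\tau)\}$. Then $E\{\Delta b(Y)\}<\infty$ because $E(\delta W)<\infty$, so (A2) holds for some $L$.

Lemma 1 identifies $J$ with the limit $\Psi_0$ of $\Psi(\beta_0)$, which is positive definite by Assumption 2. By Lemma 2, with probability tending to one $U$ has a unique zero, and $\hat\beta=\beta_0+O_P(n^{-1/2})$. The bound on third derivatives then gives $\Psi\to\Psi_0$ in probability.

*The subsample.* Condition on $\mathcal F_n$. Let $Z$ take, with probability $\pi_i$, the value

$$\Big(Y_i,\ X_i,\ \frac{N_i(\tau)}{n\pi_i},\ \frac{\delta_iW_ie^{\hat\beta^\top X_i}}{n\pi_i}\Big).$$

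Then $\nabla\ell_r(u)=U^*(\hat\beta+u)$. The probabilities cancel in expectations, so

$$s(t)=S^{(0)}(t,\hat\beta),\qquad m(t)=\bar X(t,\hat\beta),\qquad Ea(Z)=U(\hat\beta)=0,\qquad J=\Psi.$$

At the $i$th value, $\eta(Z)=\eta_i/(n\pi_i)$. Its covariance is therefore $\Omega$.

Take $b(t)=K_ne^{M\|\hat\beta\|}/\{w(t)s(\tau)\}$. Then (A2) and $J\succeq L^{-1}I$ hold for every $L\ge L_n$, where

$$L_n=\max\left\{M,\ \|\Psi^{-1}\|,\ K_ne^{2M\|\hat\beta\|}\frac{\sum_i\delta_iW_i}{\sum_iR_i(\tau)W_i}\right\}.$$

The first part of the proof, Assumption 4 and the law of large numbers give $L_n=O_P(1)$.

For fixed $L$, the lemmas apply along every sequence of laws that satisfy these conditions. Their conclusions are therefore uniform over such laws, and in particular uniform on the event $\{L_n\le L\}$. Letting $L\to\infty$ proves the existence and uniqueness of $\hat\beta_{\rm sub}$, together with (3) and (4).

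For the last assertion, apply Lemma 2 in the same way to

$$\frac1r\sum_k\Delta_k\big\{u^\top X_k-\log S^{(0)}(Y_k,\hat\beta+u)\big\}.$$

This function is concave and has the same bound on third derivatives. Its gradient at zero is exactly the mean of the $a(Z_k)$, which have covariance $\Gamma$. Its Hessian at zero is a mean of bounded independent matrices with expectation $-\Psi$. ∎

### Proofs of Theorem 2 and Corollary 1

For a matrix $Q$, the Cauchy–Schwarz inequality gives

$$\operatorname{tr}(Q\Omega Q^\top)=\frac1{n^2}\sum_i\frac{\|Q\eta_i\|^2}{\pi_i}\ge\Big(\frac1n\sum_i\|Q\eta_i\|\Big)^2,$$

with equality when $\pi_i\propto\|Q\eta_i\|$. This is the argument of Wang, Zhu and Ma (2018). Take $Q=\Psi^{-1}$ and $Q=I$.

In Corollary 1, $K_n\le1/\gamma$, so Theorem 1 applies. If $r=o(n)$, then $\sqrt r(\hat\beta_{\rm full}-\beta_0)=o_P(1)$, which permits the change of centring. ∎

### Proof of Theorem 3

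Use the population choice of $Z$ from the proof of Theorem 1.

*Limits.* At $\beta_0$, each coordinate of $S^{(0)}$ and $S^{(1)}$ is a difference of monotone functions of $t$. These converge pointwise to continuous limits, and hence uniformly on $[0,\tau]$. Replacing $\beta_0$ by $\hat\beta$ changes them by $o_P(1)$ uniformly, since $n^{-1}\sum_i\delta_iW_i=O_P(1)$. Thus $\bar X(\cdot,\hat\beta)\to m$ and $1/S^{(0)}(\cdot,\hat\beta)\to1/s$ uniformly in probability.

Since $R_j(Y_i)W_j\le W_i$, it follows that, uniformly in $j$,

$$a_j=a(Z_j)+o_P(1),\qquad a_j-\eta_j=\frac1n\sum_ih(Z_i,Z_j)+o_P(1).$$

Condition on $Z_j$ and use (A3), treating the term $i=j$ separately. This gives $E\|n^{-1}\sum_ih(Z_i,Z_j)-g(Z_j)\|=O(n^{-1/2})$. Therefore

$$\frac1n\sum_j\|\eta_j-\eta(Z_j)\|=o_P(1),\qquad \max_j\|\eta_j\|=O_P(1). \tag{A7}$$

The second statement is the bound on $\eta$ in Lemma 1, applied to uniform subsampling. For $\pi_i=1/n$, the law of large numbers now gives $\Gamma\to Ea^{\otimes2}$ and $\Omega\to\Omega_0:=E\eta^{\otimes2}$. By (A6),

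$$Ea^{\otimes2}=J=\Psi_0,\qquad g(Z)=\delta\,H(Y|X)/w(Y).$$

*The difference.* Fix a unit vector $u$ and condition on $X$. Write $\alpha(t)=u^\top\{X-m(t)\}$ for $t\le\tau$ and $\alpha(t)=0$ otherwise. Put $\phi(t)=u^\top H(t|X)$, so that $\phi'\bar F=\alpha wf$ almost everywhere. By (1) and integration by parts,

$$\begin{aligned}\mu(X)\,E\{(u^\top a)^2-(u^\top\eta)^2\mid X\}&=\int_0^\infty\Big(2\alpha\phi-\frac{\phi^2}w\Big)f\,dt\\&=\int_0^\infty\frac{(\phi^2\bar F)'}{w}\,dt=\int_0^\infty\frac{\phi^2\bar FS_c}{w^2}\,dt.\end{aligned}$$

The boundary term vanishes at zero because $\phi=O(w)$. It vanishes at infinity because $\phi$ is bounded and $\bar F\to0$. This proves (5).

*Definiteness.* The function $\phi$ cannot vanish on $[0,\tau]$ for almost every $X$. Otherwise $\alpha wf=0$ almost everywhere, and so $u^\top\Psi_0u=E(u^\top a)^2=0$.

If $P(C\ge\tau)>0$, then $\bar FS_c>0$ on $(0,\tau)$, so (5) is positive definite. If $u^\top\Omega_0u=0$, then $(\phi\bar F)'=(\alpha-\phi/w)wf=0$ almost everywhere. This forces $\phi=0$ on $[0,\tau]$, which was just excluded. Part (a) follows.

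For part (b), Cauchy–Schwarz gives, for any probabilities and any unit vector $u$,

$$(u^\top\Omega u)^{1/2}\ge\frac1n\sum_i|u^\top\eta_i|\ge\frac{u^\top\big(n^{-1}\sum_i\eta_i^{\otimes2}\big)u}{\max_i\|\eta_i\|}.$$

By part (a) and (A7), $\Omega^{-1}=O_P(1)$. Hence $\Sigma^{-1}=\Psi\Omega^{-1}\Psi=O_P(1)$, and the standardized limit follows from (4). ∎
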